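# The Price of Consistency for Error Limiting Reductions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reduction to binary classification is *error limiting* if small binary error rates force a small loss on the original task. It is *consistent* if optimal binary classifiers yield optimal predictions. We determine what it costs to have both properties for cost-sensitive classification with $r$ labels and costs in $[0,1]$. Without consistency, binary error rate $\epsilon$ can be turned into loss $4\epsilon$. For consistent reductions with parallel oracle calls, the best possible loss is $\Theta(\epsilon\min\{r,\log(2/\epsilon)\})$. With a single call, a constant multiple of a concave bound $g(\epsilon)$ is achievable for all $r$ if and only if $\int_0^1 d\epsilon/g(\epsilon)$ converges. With two adaptive rounds, the loss is linear again. We also give a consistent reduction that matches the error guarantee of weighted all-pairs up to a constant, and show that its normalization by the sum of the costs is optimal.

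## 1 Introduction

A learning reduction is usually asked for one of two guarantees. The first concerns imperfect learners: if the binary classifiers seldom err, the final predictor should have small loss. This is the error limiting property of Beygelzimer, Dani, Hayes, Langford and Zadrozny [1]. The second concerns noisy problems, on which even the best binary classifiers err often: if the classifiers are optimal, the final predictor should be optimal too. This is consistency.

The tree, output code and weighted all-pairs reductions analyzed in [1] have the first property and lack the second. The known consistent reductions from cost-sensitive classification have bounds that grow polynomially with the number of labels. We ask: *how much error limitation must a reduction give up in order to be consistent?*

The answer involves two features of the model in [1]. The model allows a nonlinear error-limitation function $g$, although every reduction analyzed there has a linear one. It also distinguishes one oracle call, many parallel calls, and adaptive calls. Under consistency, nonlinear functions become necessary, and the three ways of calling the oracle have different power.

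Our contributions are as follows.

1. We find the optimal error-limitation function of consistent parallel reductions, up to a universal constant, for every $r$ and $\epsilon$. It is $\epsilon\min\{r,\log(2/\epsilon)\}$. In particular, the dependence on the number of labels can be removed, at the price of a logarithm.
2. We characterize the concave functions achievable with one call by an integral test. The function $\epsilon\log(1/\epsilon)$ fails the test, and $\epsilon\log^{1.01}(1/\epsilon)$ passes. Merging parallel calls into one therefore has an unbounded cost.
3. We extend both results, with matching bounds, to reductions that are consistent only up to a factor $\alpha$. For example, every parallel reduction with $g(\epsilon)=C\epsilon$ misses the optimal loss by a factor $\Omega(r/C)$ on some problem, even with optimal binary classifiers.
4. We give a consistent reduction with the weighted all-pairs guarantee $O(\epsilon\, E\sum_y k_y)$. No symmetric norm of the cost vector can improve on the sum by more than a constant factor.
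5. We separate cost-sensitive classification from the other tasks in [1]. Multiclass, importance weighted and subset classification have consistent parallel reductions to binary classification with linear error limitation independent of $r$. Cost-sensitive classification has no such reduction to any of them.

## 2 Prior Work

The error limiting model and weighted all-pairs are from [1]. Error correcting output codes (ECOC) are due to Dietterich and Bakiri [4], and their error bound to Guruswami and Sahai [6]. Costing [11] removes importance weights by rejection sampling. The inconsistency of standard error reductions is well known [2, 3, 7]. Ramaswamy et al. [10] study when output code methods are consistent.

Consistent reductions from cost-sensitive classification come from regret analysis. Write $\rho$ for the binary regret and $Z\le r$ for the expected sum of the costs. Sensitive error correcting output codes [7] are parallel and have regret at most $4\sqrt{\rho Z}$. All-pairs weighted by cost differences, studied by Lin [9], is parallel and has regret $O(r^2\rho)$. The filter tree [3] is adaptive and has regret at most $r\rho/2$. All of these bounds grow with $r$. For ordinary multiclass classification, regret bounds independent of $r$ are known [3, 7].

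To our knowledge, no consistent parallel reduction for general costs was known to have an error-limitation function independent of $r$. Nor was it known that consistency forces any loss in error limitation.

We borrow three ideas. Asymmetric importance weights make a classifier test whether a probability exceeds a threshold, as in Probing [8]. Such tests can be run along the columns of a code, as in [7]. The second round in Section 4.3 is a single filter tree node [3]. Our code differs from earlier ones in what it encodes: a coarse description of the whole cost vector, which is used to decide whether to overrule a proposed label.

## 3 The Model

### 3.1 Basic Definitions

Fix $r\ge 2$. In cost-sensitive classification, an example is a pair $(x,k)$ with $x\in X$ and
$$k\in K_r=\{k\in[0,1]^r:\ \min_y k_y=0\}.$$
Predicting $y$ incurs loss $k_y$. A problem is a distribution $D$ over $X\times K_r$.

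**Definition 1.** A *parallel reduction* consists of a finite set $Q$ of *questions*, a partition of $Q$ into *calls*, a bounded measurable function $f_q:K_r\to\mathbb R$ for each question, and a possibly randomized *decoder* $d:\{\pm1\}^Q\to\{1,\dots,r\}$.

The example $(x,k)$ contributes to the call containing $q$ a binary example with features $(x,q)$, label $\operatorname{sign} f_q(k)$ and importance $|f_q(k)|$. The learned classifiers give an answer vector $a(x)\in\{\pm1\}^Q$, and the prediction is $d(a(x))$. Thus the questions are fixed in advance, and the decoder sees $x$ only through the answers. The tree, ECOC and weighted all-pairs reductions all have this form.

For $B\subseteq Q$ and a distribution $p$ on $K_r$, define the weight, the error and the regret by
$$w_B(k)=\sum_{q\in B}|f_q(k)|,\qquad e_B(k,a)=\sum_{q\in B}\big(-a_qf_q(k)\big)_+,\qquad \rho_B(p,a)=\sum_{q\in B}\big(-a_qE_pf_q\big)_+ .$$
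The *error rate* of a call $B$ is $E_D\,e_B(k,a(x))/E_D\,w_B(k)$, with $0/0=0$. This is the ordinary binary error rate after Costing. The *binary regret* of the call is $E_D\,\rho_B(D|x,a(x))/E_D\,w_B(k)$.

**Definition 2** ([1]). Let $g:[0,1]\to[0,\infty)$ be continuous and nondecreasing, with $g(0)=0$. A reduction has *error limitation* $g$ if, for every problem and every choice of classifiers,
$$E\,k_{d(a(x))}\le g(\epsilon),$$
where $\epsilon$ is the largest error rate of a call.

**Definition 3.** Let $\alpha\ge1$. Given $p$, write $\mu=E_p\,k$. A reduction is *$\alpha$-consistent* if, for all $p$ and $a$,
$$\rho_Q(p,a)=0\quad\text{implies}\quad E\,\mu_{d(a)}\le\alpha\min_y\mu_y .$$
It is *consistent* if this holds with $\alpha=1$.

Here $p$ plays the role of the conditional distribution of $k$ given $x$.

### 3.2 Main Theorems

**Theorem 1.** *(Parallel calls) Let $L(\epsilon)=\min\{r,\log_2(2/\epsilon)\}$.*

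Upper bound: *There is an $\alpha$-consistent reduction with $2r+2$ parallel calls and error limitation $776\,\epsilon\,(1+L(\epsilon)/\alpha)$.*

Lower bound: *If an $\alpha$-consistent parallel reduction, with any number of calls, has error limitation $h$, then $h(\epsilon)\ge\frac1{129}\,\epsilon\,(1+L(\epsilon)/\alpha)$ for all $\epsilon\in(0,1]$.*

**Theorem 2.** *(One call) Let $g$ be continuous, nondecreasing and concave, with $g(0)=0$ and $g(1)=1$. Put*
$$\Lambda=1+\frac1\alpha\int_{2^{-r}}^1\frac{d\epsilon}{g(\epsilon)}.$$

Upper bound: *There is an $\alpha$-consistent one-call reduction with error limitation $3072\,\Lambda g$. For $\alpha=1$, its regret is at most $6\max\{r^2,32r\}$ times the binary regret.*

Lower bound: *If an $\alpha$-consistent one-call reduction has error limitation $cg$, then $c\ge\Lambda/137$.*

For consistent one-call reductions, Theorem 2 gives the following optimal multipliers.

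| $g(\epsilon)$ | Optimal $c$ |
|---|---|
| $\epsilon$ | $\Theta(r)$ |
| $\epsilon\,(1+\ln\frac1\epsilon)$ | $\Theta(\log r)$ |
| $\epsilon\,(1+\frac1\beta\ln\frac1\epsilon)^\beta$, for fixed $\beta>1$ | $\Theta(1)$ |

By Theorem 1, parallel calls achieve the middle row with a constant multiplier.

**Theorem 3.** *(Normalization by the sum of costs)*

Upper bound: *There is a consistent one-call reduction whose loss is at most $1024\,\epsilon\,E\sum_yk_y$.*

Lower bound: *Let $\|\cdot\|$ be a norm invariant under permutations and sign changes of the coordinates. If a consistent parallel reduction always has loss at most $\epsilon\,E\|k\|$, then $\|k\|\ge\frac1{129}\sum_yk_y$ for all $k\in K_r$.*

We prove the upper bounds in Section 5 and the lower bounds in Section 6. The constants have not been optimized.

## 4 Examples

| Name | Loss bound | Calls | Consistent |
|---|---|---|---|
| ECOC on a best label | $4\epsilon$ | 1 | No |
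| Weighted all-pairs | $2\epsilon E\sum_yk_y$ | 1 | No |
| Difference all-pairs | $\epsilon E\sum_{i<j}\lvert k_i-k_j\rvert$ | 1 | Yes |
| Two rounds | $5\epsilon$ | 3, adaptive | Yes |

### 4.1 Error Limitation without Consistency

Label each example by its first label of cost zero, and apply ECOC with a Hadamard code. That label is missed with probability at most $4\epsilon$ [1, 6], so the loss is at most $4\epsilon$.

Weighted all-pairs uses $f_{ij}=v_j-v_i$, where $v_i=\int_0^{k_i}dt/\#\{y:k_y\le t\}$. Let $k=(0,0,1)$ with probability $3/5$, and $k=(1,1,0)$ otherwise. Then $Ek=(\frac25,\frac25,\frac35)$ and $Ev=(\frac25,\frac25,\frac3{10})$. Optimal classifiers therefore make the worst label win both of its comparisons.

### 4.2 Difference All-Pairs

Let $P$ consist of the questions $f_{ij}(k)=k_j-k_i$ for $i<j$. The answer $+1$ means that $i$ beats $j$, and $-1$ means that $j$ beats $i$. Let $z=z(a)$ be the winner of a fixed single-elimination tournament. We call $z$ the *proposal*. The following bound is standard (compare [3, 9]).

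**Proposition 1.** *For all $p$ and $a$, we have $\mu_z-\min_y\mu_y\le\rho_P(p,a)$.*

*Proof.* There is a chain of distinct labels from $z$ to an optimal label in which each label beats the next. The answer "$i$ beats $j$" has regret $(\mu_i-\mu_j)_+$. Sum along the chain. ∎

The drawback is the total weight $w_P(k)$, which can be of order $r^2$. We will use the bounds $w_P(k)\le r\sum_yk_y\le r^2\max_yk_y$.

### 4.3 Two Adaptive Rounds

**Proposition 2.** *There is a consistent two-round reduction with error limitation $5\epsilon$.*

*Proof.* In the first round, obtain the ECOC prediction $y_0(x)$ and the proposal $z(x)$. In the second, ask the single question $f=k_{y_0(x)}-k_{z(x)}$. Output $z(x)$ on answer $+1$, and $y_0(x)$ otherwise.

The loss exceeds $k_{y_0(x)}$ by at most the error on this question. Since $|f|\le1$, the expected loss is at most $4\epsilon+\epsilon$. If all classifiers are optimal, then $z$ is optimal, and $y_0$ is output only when $\mu_{y_0}\le\mu_z$. ∎

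## 5 A Consistent Parallel Reduction from Cost-Sensitive Classification

A parallel reduction does not know which two labels will need to be compared, and comparing all pairs spreads the importance too thinly. Our reduction instead decodes a coarse description of $k$. If the description says that the proposal costs about $2^{-j}$, the reduction asks whether the description fails with probability at least about $2^{-j}$. If it does not, the proposal can safely be overruled. One group of questions serves all descriptions and all labels of that cost.

### 5.1 Types and Challenges

The *type* $\tau(k)$ records two things:

- the order of the labels by nondecreasing cost, with ties broken by index;
- the *level* of each label $y$, which is $j\in\{1,\dots,r\}$ if $2^{-j}<k_y\le2^{1-j}$, and $\infty$ if $k_y\le2^{-r}$.

There are at most $r!\,(r+1)^r$ types. By the Gilbert–Varshamov bound, they can be encoded by $\pm1$ words of length $O(r\log r)$ and relative distance at least $1/4$. Append to each word its negation. This gives codewords $C(\tau)\in\{\pm1\}^N$, with $N=O(r\log r)$, such that:

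- each codeword has exactly $N/2$ negative positions;
- for $\tau\ne\tau'$, at least $N/8$ positions are negative in $C(\tau)$ and positive in $C(\tau')$.

In particular, distinct codewords differ in at least $N/4$ positions.

Given functions $0\le u\le v$ on $K_r$, the *challenge block* $B(u,v)$ consists of the $N$ questions
$$f_n(k)=\begin{cases}v(k)/N&\text{if }C_n(\tau(k))=+1,\\[2pt]-u(k)/(16N)&\text{if }C_n(\tau(k))=-1.\end{cases}$$
Its total weight is at most $v(k)$. A type $\tau$ is *challenged* in this block if at least $N/16$ of the negative positions of $C(\tau)$ are answered $+1$.

**Lemma 1.** *Let $B=B(u,v)$, and fix the answers $a$.*

*(i) If $\tau(k)$ is challenged, then $e_B(k,a)\ge u(k)/256$.*

*(ii) If $\tau$ is not challenged, then for every $p$,*
$$E_p\big[v(k)\,I(\tau(k)\ne\tau)\big]\le E_p\big[u(k)\,I(\tau(k)=\tau)\big]+32\,\rho_B(p,a).$$

*Proof.* In (i), there are at least $N/16$ errors, each of importance $u(k)/(16N)$.

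For (ii), let $S$ be the set of negative positions of $C(\tau)$ that are answered $-1$. Then $|S|\le N/2$ and $\rho_B(p,a)\ge E_p\sum_{n\in S}f_n(k)$. If $\tau(k)=\tau$, then
$$\sum_{n\in S}f_n(k)\ge-\frac{u(k)}{32}.$$
If $\tau(k)\ne\tau$, at least $N/8-N/16$ positions of $S$ are positive in $C(\tau(k))$, so
$$\sum_{n\in S}f_n(k)\ge\frac{v(k)}{16}-\frac{u(k)}{32}\ge\frac{v(k)}{32}.$$
Take expectations. ∎

### 5.2 The Algorithm

Let $\gamma_i(k)$ be the cost of the label following $i$ in the sorted order, minus $k_i$. Put $\gamma_i(k)=0$ if $i$ is last. The reduction has four kinds of blocks.

- The *proposal block* is $P$, from Section 4.2.
- The *type block* $T$ has the $N$ questions $f_n(k)=C_n(\tau(k))\max_yk_y/N$.
- For $j=1,\dots,r$, the *level block* $A_j$ is the challenge block with $u=\min\{1,\alpha2^{-j}\}$ and $v=1$.
- For $i=1,\dots,r$, the *label block* $M_i$ is the challenge block with $u=\min\{1,\alpha\gamma_i\}$ and $v=\max\{k_i,u\}$.

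Every block other than $P$ has total weight at most $1$.

The decoder computes the proposal $z$ and a type $\hat\tau$ whose codeword is nearest to the answers in $T$. It then applies one of two rules.

1. *Level rule.* Suppose $z$ has finite level $j$ in $\hat\tau$. If $\hat\tau$ is challenged in $A_j$, output $z$. Otherwise output the first label in the order of $\hat\tau$.
2. *Walk.* Suppose $z$ has level $\infty$ in $\hat\tau$. Scan the labels in the order of $\hat\tau$. Output the first label $i$ such that $i=z$ or $\hat\tau$ is not challenged in $M_i$.

There are $O(r^2\log r)$ questions. The analysis only needs $\hat\tau$ to be correct when fewer than $N/8$ answers in $T$ are wrong. With a concatenated code [5], the reduction therefore runs in polynomial time.

### 5.3 Analysis

The first lemma says that overruling the proposal is safe. The second says that a costly output requires binary errors.

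**Lemma 2.** *For all $p$ and $a$, the output $y$ satisfies*
$$\mu_y\le\alpha\min_{i}\mu_{i}+\alpha\rho_P+32\Big(\sum_j\rho_{A_j}+\sum_i\rho_{M_i}\Big).$$
*Hence the reduction is $\alpha$-consistent, and remains so if its blocks are multiplied by positive constants.*

*Proof.* By Proposition 1, it suffices to show that either $y=z$, or $\mu_y\le\alpha\mu_z+32\rho_B$ for some challenge block $B$. Suppose $y\ne z$, and let $F$ be the event $\tau(k)=\hat\tau$.

Under the level rule, $\hat\tau$ is not challenged in $A_j$. On $F$ we have $k_y=0$ and $k_z>2^{-j}$. Lemma 1(ii) gives
$$\mu_y\le p(F^c)\le\alpha2^{-j}p(F)+32\rho_{A_j}\le\alpha\mu_z+32\rho_{A_j}.$$

Under the walk, $\hat\tau$ is not challenged in $M_y$, and $y$ precedes $z$. On $F$ we thus have $k_y+\gamma_y\le k_z$. In this block $v\ge k_y$ and $u\le\alpha\gamma_y$, so Lemma 1(ii) gives
$$\mu_y\le E_p\big[(k_y+\alpha\gamma_y)I(F)\big]+32\rho_{M_y}\le\alpha\mu_z+32\rho_{M_y}.\qquad∎$$

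**Lemma 3.** *For all $k$ and $a$, the output $y$ satisfies at least one of the following:*

*(a) $k_y\le8e_T$;*

*(b) $y$ has a finite level $j$ in $\tau(k)$, and $e_{A_j}\ge\min\{1,\alpha2^{-j}\}/256$;*

*(c) $k_y\le2^{-r}$, and $\sum_ie_{M_i}\ge\min\{1,\alpha k_y\}/256$.*

*Proof.* If $\hat\tau\ne\tau(k)$, at least $N/8$ answers in $T$ disagree with $C(\tau(k))$, and (a) holds. Suppose $\hat\tau=\tau(k)$.

The level rule either outputs a label of cost zero, giving (a), or outputs $z$ after a challenge, giving (b) by Lemma 1(i).

The walk stops no later than $z$, so $k_y\le k_z\le2^{-r}$. For each label $i$ preceding $y$, the type is challenged in $M_i$, so $e_{M_i}\ge\min\{1,\alpha\gamma_i\}/256$. The gaps $\gamma_i$ of these labels sum to $k_y$. Since $s\mapsto\min\{1,\alpha s\}$ is subadditive, (c) follows. ∎

We will use the identity
$$s=\min\{1,\alpha s\}\cdot\max\{s,1/\alpha\}\qquad(s\ge0).\tag{1}$$

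*Proof (of Theorem 1, upper bound).* Make each block a call. Then $E\,e_B\le\epsilon$ for every block $B\ne P$. By (1), cases (b) and (c) of Lemma 3 give, respectively,
$$k_y\le512\,(2^{-j}+1/\alpha)\,e_{A_j},\qquad k_y\le256\,(2^{-r}+1/\alpha)\sum_ie_{M_i}.$$
Adding the bounds for all cases and taking expectations,
$$E\,k_y\le8\epsilon+512(1+r/\alpha)\epsilon+256(1+r/\alpha)\epsilon\le776(1+r/\alpha)\epsilon.$$
This proves the claim when $L(\epsilon)=r$.

Otherwise, let $J=\lceil\log_2(1/\epsilon)\rceil\le L(\epsilon)<r$. In case (c), and in case (b) with $j>J$, we have $k_y\le2^{-J}\le\epsilon$. Therefore
$$E\,k_y\le8\epsilon+512(1+J/\alpha)\epsilon+\epsilon\le776\,(1+L(\epsilon)/\alpha)\,\epsilon.\qquad∎$$

With one call, the blocks must share a single budget of importance. The integral in Theorem 2 measures the total that they need.

*Proof (of Theorem 2, upper bound).* Let $\phi(s)=s/g(s)$ for $s\in(0,1]$. By concavity, $\phi$ is nondecreasing and at most $1$. Hence
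$$\ln2\sum_{j=1}^r\phi(2^{-j})\le\int_{2^{-r}}^1\frac{\phi(s)}s\,ds=\alpha(\Lambda-1).$$
Define the nonincreasing sequence
$$\lambda_j=\frac{\phi(2^{-j})}\alpha+2^{-j}+\frac\Lambda r .$$
It satisfies
$$\lambda_j\ge\phi(2^{-j})\max\{2^{-j},1/\alpha\},\qquad \sum_{j=1}^r\lambda_j\le\tfrac32(\Lambda-1)+1+\Lambda.$$

Multiply $A_j$ by $\lambda_j$, every $M_i$ by $\lambda_r$, and $P$ by $\Lambda/r^2$. Leave $T$ unchanged, and put all questions in one call. The total weight of any example is at most
$$1+\Lambda+2\sum_j\lambda_j\le W:=6\Lambda.$$

Fix $k$ and $a$. Let $e\le W$ be the total error after scaling, and suppose that $s=k_y/2$ is positive. We claim that $e\ge s\phi(s)/256$.

- In case (a), $e\ge s/4$.
- In case (b), (1) gives $e\ge2^{-j}\phi(2^{-j})/256$, and $s\le2^{-j}$.
- In case (c), (1) gives $e\ge k_y\phi(2^{-r})/256$, and $s\le k_y\le2^{-r}$.

Put $\theta=\phi(s)/(256W)\le1$. Monotonicity and concavity give
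$$g(e/W)\ge g(\theta s)\ge\theta g(s)=\frac{k_y}{512W}.$$
The resulting bound on $k_y$ also holds when $k_y=0$. Since $E\,e\le W\epsilon$, Jensen's inequality yields
$$E\,k_y\le512W\,g(E\,e/W)\le3072\,\Lambda\,g(\epsilon).$$

Finally, let $\alpha=1$. Each challenge block was multiplied by at least $\Lambda/r$. By Lemma 2, the regret at each $x$ is at most $\max\{r^2,32r\}/\Lambda$ times the scaled $\rho_Q$. The expectation of the latter is at most $6\Lambda$ times the binary regret. ∎

*Proof (of Theorem 3, upper bound).* Take $\alpha=1$, omit the level blocks, and always use the walk. Multiply $P$ by $1/r$, and put all questions in one call.

The analysis of the walk used the level of $z$ only to conclude that $k_y\le2^{-r}$. So the reduction is consistent by the proof of Lemma 2, and $k_y\le256\,e_Q$ by the proof of Lemma 3. Since $\sum_i\gamma_i=\max_ik_i$, the total weight is at most
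$$\max_ik_i+\sum_i(k_i+\gamma_i)+\sum_ik_i\le4\sum_ik_i .$$
Thus $E\,k_y\le256\,\epsilon\,E\,w_Q\le1024\,\epsilon\,E\sum_ik_i$. ∎

## 6 The Structure of Consistent Reductions

### 6.1 Lower Bounds

The lower bounds hold for oracles more general than binary classifiers. Call a task *flat* if, on each example, all predictions with nonzero loss have the same loss. Binary, multiclass, importance weighted and subset classification are flat.

In this subsection, a question $q$ may have any finite set of answers. Answer $b$ has loss $c_q(k,b)\in\{0,w_q(k)\}$, and for each $k$ some answer has loss zero. We put $e_B(k,a)=\sum_{q\in B}c_q(k,a_q)$ and $w_B=\sum_{q\in B}w_q$. In Definition 3, the condition $\rho_Q=0$ now means that each answer minimizes its expected loss. Definition 1 is the case of two answers.

We first note that every error-limitation function $h$ of a reduction satisfies
$$h(\epsilon)\ge\epsilon.\tag{2}$$
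To see this, let $a'$ be error-free for the cost vector $(1,0,1,\dots,1)$. Since $h(0)=0$, it decodes to label $2$. Now give every example the cost vector $(0,1,\dots,1)$. Answer $a'$ on an $\epsilon$ fraction of the examples, and answer correctly on the rest. Each call has error rate at most $\epsilon$, and the loss is at least $\epsilon$.

The remaining argument uses one cost vector containing many scales,
$$k^*=(2^{-1},2^{-2},\dots,2^{-(r-1)},0).$$
Let $\xi$ be uniform on $\{0,1\}^r$, let $p_0$ be the law of $\xi-(\min_i\xi_i)\mathbf 1$, and let $G_B=E_{p_0}w_B$.

A perturbation of size about $2^{-j}$ makes label $j$ optimal, and a consistent reduction must notice it. Only questions on which $k^*$ has correspondingly small importance can do so. The next lemma shows that each question therefore protects essentially one scale.

**Lemma 4.** *For every $\alpha$-consistent reduction, there are answer vectors $a^1,\dots,a^{r-1}$ such that*

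*(i) $E\,k^*_{d(a^j)}\ge2^{-j-1}$ for every $j$;*

*(ii) $\sum_j2^j\,e_B(k^*,a^j)\le16\,\alpha\,G_B$ for every $B\subseteq Q$.*

*Proof.* Let $p_j$ be the law of $\xi$ conditioned on $\xi_j=0$. Then $p_j\le2p_0$ as measures. Let $\nu_j$ be the unit mass at $k^*$ plus $4\alpha2^{-j}p_j$. Let $a^j$ consist of optimal answers for the distribution proportional to $\nu_j$.

Under $\nu_j$, label $j$ has total cost $2^{-j}$, and every other label has total cost at least $2\alpha2^{-j}$. By $\alpha$-consistency, $d(a^j)=j$ with probability at least $1/2$. This proves (i).

For (ii), it suffices to treat a single question $q$ with $w_q(k^*)>0$. Let $b$ be an answer with $c_q(k^*,b)=0$. If $a^j_q$ errs on $k^*$, its optimality gives
$$w_q(k^*)\le\int c_q(k,a_q^j)\,d\nu_j\le\int c_q(k,b)\,d\nu_j\le8\alpha2^{-j}G_{\{q\}}.$$
If there is no such $j$, the sum in (ii) is zero. Otherwise, let $m$ be the largest one. Then
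$$\sum_j2^jc_q(k^*,a_q^j)\le2^{m+1}w_q(k^*)\le16\,\alpha\,G_{\{q\}}.\qquad∎$$

Given numbers $\pi_j\ge0$ with $\sum_j\pi_j\le1/2$, define a problem $D_\pi$ and classifiers as follows.

- With probability $1/2$, draw $k$ from $p_0$, let $x$ identify $k$, and answer without error.
- With probability $\pi_j$, take a separate point $x_j$ with cost vector $k^*$, and answer $a^j$.
- With the remaining probability, take one more point with cost vector $k^*$, and answer without error.

For every call $B$, we have
$$E\,w_B\ge\tfrac12G_B,\qquad E\,e_B=\sum_j\pi_j\,e_B(k^*,a^j),\qquad\text{loss}\ge\sum_j\pi_j2^{-j-1}.\tag{3}$$
The problem $D_\pi$ is noise-free. The price of being consistent on noisy problems is thus paid on problems with no noise at all.

*Proof (of Theorem 1, lower bound).* Let $m=\min\{r-1,\lfloor\log_2(8/\epsilon)\rfloor\}$, so that $m\ge L(\epsilon)/2$. Put $\pi_j=2^j\epsilon/(32\alpha)$ for $j\le m$, and $\pi_j=0$ otherwise. Then $\sum_j\pi_j\le2^{m+1}\epsilon/32\le1/2$.

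By (3) and Lemma 4(ii), every call satisfies $E\,e_B\le\epsilon G_B/2\le\epsilon\,E\,w_B$. Therefore
$$h(\epsilon)\ge\frac{m\epsilon}{64\alpha}\ge\frac{\epsilon L(\epsilon)}{128\alpha}.$$
Together with (2), this gives $129\,h(\epsilon)\ge\epsilon(1+L(\epsilon)/\alpha)$. ∎

*Proof (of Theorem 2, lower bound).* Let $h=cg$. For each $j\le r-1$, consider $D_\pi$ with $\pi_j=1/2$ and all other entries zero. Let $\epsilon_j$ be the error rate of the single call. By (3) and Lemma 4(ii),
$$h(\epsilon_j)\ge2^{-j-2},\qquad\sum_j2^j\epsilon_j\le16\alpha.$$

For $s\in[2^{-r},1]$, (2) gives $h(s)\ge2^{-r}$. So either $h(s)\ge1/8$, or $2^{-j-3}\le h(s)<2^{-j-2}$ for some $1\le j\le r-1$. In the second case, $s<\epsilon_j$ by monotonicity. It follows that
$$\int_{2^{-r}}^1\frac{ds}{h(s)}\le8+\sum_j2^{j+3}\epsilon_j\le136\,\alpha.$$
This says that $\Lambda-1\le136c$. Also $c=h(1)\ge1$ by (2), so $\Lambda\le137c$. ∎

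*Proof (of Theorem 3, lower bound).* Invariance under sign changes gives $\|k\|\le\|\mathbf 1\|$ on $K_r$. Hence the reduction has error limitation $\|\mathbf1\|\epsilon$. Theorem 1 at $\epsilon=2^{-r}$ gives $\|\mathbf1\|\ge r/129$. Averaging $k$ over all permutations of its coordinates gives $\|k\|\ge\frac1r\big(\sum_yk_y\big)\|\mathbf1\|$. ∎

### 6.2 Completeness

Flat tasks pay only a constant factor for consistency.

**Proposition 3.** *Every flat task with cost vectors in $K_r$ has a consistent one-call reduction to binary classification with loss at most $768\,\epsilon\,E\max_yk_y$.*

*Proof.* Write $m(k)=\max_yk_y$. Redefine the type of $k$ to be its set of zero-cost labels, and choose a code for these types as in Section 5.1. Use the type block, the challenge block $B(m,m)$, and $P$ multiplied by $1/r^2$. The total weight is at most $3m(k)$.

Output $z$ if $z\in\hat\tau$ or if $\hat\tau$ is challenged. Otherwise output any label in $\hat\tau$.

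A nonzero loss requires either a wrongly decoded type or a challenge to the true type. Hence $k_y\le256\,e_Q$, which gives the loss bound.

Now suppose the answers are optimal for $p$, so that $z$ is optimal. If $y\ne z$, then $y\in\hat\tau$, $z\notin\hat\tau$, and $\hat\tau$ is not challenged. Lemma 1(ii) gives
$$\mu_y\le E_p\big[m(k)I(\tau(k)\ne\hat\tau)\big]\le E_p\big[m(k)I(\tau(k)=\hat\tau)\big]\le\mu_z.\qquad∎$$

Consider consistent parallel reductions with error limitation $C\epsilon$, where $C$ does not depend on the number of labels. By Proposition 3, binary classification is complete for the flat tasks under these reductions. By Section 6.1, cost-sensitive classification does not reduce to flat tasks, however many labels they have. So the completeness of binary classification established in [1] can be made consistent, parallel and independent of $r$, but only with a nonlinear $g$.

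## 7 Concluding Remarks

For consistent reductions from cost-sensitive classification, the error bounds that hold uniformly in the number of labels depend on how the oracle is called.

1. With one call, a concave $g$ is achievable up to a constant exactly when $\int_0^1d\epsilon/g(\epsilon)<\infty$.
2. With parallel calls, the optimal bound is of order $\epsilon\log(2/\epsilon)$.
3. With two rounds, the optimal bound is of order $\epsilon$.

Two questions remain.

1. (representation) Our binary problems are coded partitions of the set of types. They are noise-free whenever the type is determined by $x$, but they may be hard for a particular learner, and we have not tested them empirically. Can the same bounds be reached with simpler questions?
2. (noise) Our bounds independent of $r$ are in terms of the binary error rate. The regret ratio in Theorem 2 is $O(r^2)$, as it is for difference all-pairs. What is the best bound in terms of both the binary error rate and the binary regret?
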